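\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assup}[theorem]{Assumptions}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\re}{Re}

\title[Proximal and contraction method on unsolvable problems]
{Sharp Bounds for the Proximal and Contraction Method with Relaxed Inertial
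and Correction Terms on Unsolvable Mixed Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the proximal and contraction method of Nwakpa \emph{et al.} on a mixed
variational inequality $0\in\cT x+\partial g(x)$ that has no solution. The
operator $\cT$ is Lipschitz and is monotone on the domain of $g$, and the
parameters satisfy the usual inertia--relaxation condition, written
$\Lambda<2$. We prove that suitably normalized iterates converge strongly to
$-v$, where $v$ is the minimal displacement vector. When $v$ is attained, the
exact worst-case rate in Hilbert spaces is $n^{-1/2}$, against $n^{-1}$ for
nonexpansive iterations. Unlike those of averaged iterations, the residuals
need not converge to $v$. Their worst asymptotic weighted root-mean-square
distance from $v$ is exactly $2\mu\|v\|/((2-\Lambda)\sqrt{1-\mu^2})$, where
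$\mu$ is the constant of the self-adaptive stepsize. For operators that are
monotone and $\beta$-Lipschitz on the whole space and a small constant stepsize
$\lambda$, this worst distance has exact order $(\lambda\beta)^2\|v\|$. The
last example also shows that the successive differences of Tseng's method can
fail to converge, however small $\lambda\beta$ is.
\end{abstract}

\maketitle

\section{Introduction}

Let $\cH$ be a real Hilbert space, let $g:\cH\to(-\infty,+\infty]$ be proper,
convex and lower semicontinuous, and put $\cC=\overline{\dom g}$. Given
$\cT:\cH\to\cH$, the mixed variational inequality problem (MVIP) is:
\begin{equation}\label{mvi}
\text{find }\bar x\in\dom g\text{ such that }\
\ip{\cT\bar x}{x-\bar x}+g(x)-g(\bar x)\ge0\quad\forall x\in\cH .
\end{equation}
Its solution set $\Delta(\cT;g)$ consists of the zeros of $A:=\cT+\partial g$.
Classical variational inequalities, convex minimization and the optimality
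systems of convex programs are special cases. The last of these shows that
solvability is not always known in advance, since an infeasible program gives
an MVIP without solutions. For maximal monotone $A$, the obstruction is
measured by the \emph{minimal displacement vector}
\[
v:=\text{the element of least norm of }\overline{\ran A}.
\]
Thus $\|v\|$ is the infimum of the norms of the constant perturbations of
$\cT$ that make \eqref{mvi} solvable. We say that $v$ is \emph{attained} if
$v\in\ran A$.

For a monotone Lipschitz operator, a standard solver is the projection (or
proximal) and contraction method of He \cite{He}; see also Solodov and Tseng
\cite{ST}. It reads
\begin{equation}\label{pcm}
\begin{cases}
y_n=\prox_{\lambda g}(x_n-\lambda\cT x_n),\qquad
d_n=x_n-y_n-\lambda(\cT x_n-\cT y_n),\\[2pt]
x_{n+1}=x_n-\gamma\tau_nd_n,\qquad \tau_n=\ip{x_n-y_n}{d_n}/\|d_n\|^2 .
\end{cases}
\end{equation}
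Replacing $\gamma\tau_n$ by $1$ gives Tseng's method \cite{Tseng}. Nwakpa,
Ofem, Okorie, Izuchukwu and Okeke \cite{N} equipped \eqref{pcm} with inertia,
two correction terms, relaxation and a self-adaptive stepsize. The first
hypothesis of their weak convergence theorem is $\Delta(\cT;g)\ne\emptyset$. We
ask what can be guaranteed when this hypothesis is removed.

For a nonexpansive map $S$ the answer is classical. Let $v_S$ be the element of
least norm of $\overline{\ran}(I-S)$. Pazy \cite{Pazy} proved the first limit in
\begin{equation}\label{classical}
S^nx/n\to-v_S,\qquad S^nx-S^{n+1}x\to v_S,
\end{equation}
and its error is $O(1/n)$ when $v_S$ is attained. The second limit holds for
averaged maps, by Bruck and Reich \cite{BR} and Baillon, Bruck and Reich
\cite{BBR}. These facts underlie the treatment of unsolvable problems by the
Douglas--Rachford method and ADMM \cite{Banjac,BM,RLY}, the forward--backward
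method \cite{Moursi}, the primal--dual hybrid gradient method \cite{ADLL} and
graph splitting methods \cite{Campoy}. Optimal rates for nonexpansive maps are
due to Park and Ryu \cite{PR}.

This theory does not cover \eqref{pcm}, whose iteration map need not be
nonexpansive. For methods of this type it is known that the iterates are
unbounded when there is no solution \cite{SS}. We know of no earlier result
that decides whether \eqref{classical} persists for general monotone Lipschitz
operators.

We settle this question for the algorithm of \cite{N}. We assume that $\cT$ is
$\beta$-Lipschitz on $\cH$ and monotone on $\cC$, and that the effective
relaxation parameter $\Lambda$ in \eqref{par} is less than $2$. The role of the
successive difference is played by the residual $r_n=d_n/\lambda_n\in Ay_n$.
Our contributions are as follows.
\begin{itemize}
\item The first limit survives when $n$ is replaced by a computable number
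$t_n$ of order $n$: we have $x_n/t_n\to-v$. If $v$ is attained, the error is
$O(n^{-1/2})$, and an example in $\ell^2$ shows that this order is optimal.
\item The second limit fails for every admissible choice of parameters. The
supremum of $\liminf_n\|r_n-v\|/\|v\|$, over all problems with $v\neq0$ and all
initial data, equals
\[
K=\frac{2\mu}{(2-\Lambda)\sqrt{1-\mu^2}},
\]
where $\mu$ is the constant in the stepsize rule. Without inertia, the supremum
is the same over operators that are monotone on all of $\cH$.
\item If $\cT$ is monotone on $\cH$ and $\lambda_0\beta$ is small, the supremum
has exact order $(\lambda_0\beta)^2$. The lower bound needs one linear
constraint in $\R^4$ and also applies to Tseng's method. In this regime the
error vanishes in mean square if $\cT$ is affine or cocoercive, or if $g$ is
Lipschitz on $\cH$.
\end{itemize}

Section \ref{pre} collects known tools. Section \ref{main} states the
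algorithm and the theorems, and proves the upper bounds. Section \ref{ex}
constructs the examples that give the lower bounds.

\section{Preliminaries}\label{pre}

Standard facts on monotone operators are taken from \cite{BC}. We identify
$\R^2$ with $\mathbb C$, with inner product $\re(z\overline{z'})$.

\begin{definition}
A map $G$ from a subset $\Omega$ of $\cH$ into $\cH$ is called
\begin{enumerate}
\item[(i)] \emph{monotone} if $\ip{Gx-Gx'}{x-x'}\ge0$ for all $x,x'\in\Omega$;
\item[(ii)] \emph{$1/L$-cocoercive} if $\|Gx-Gx'\|^2\le L\ip{Gx-Gx'}{x-x'}$ for
all $x,x'\in\Omega$.
\end{enumerate}
\end{definition}

Let $\cT$ be $\beta$-Lipschitz on $\cH$ and monotone on $\cC$. Then $A$ is
monotone. For $0<c<1/\beta$ and $z\in\cH$, the map
$x\mapsto\prox_{cg}(z-c\cT x)$ is a strict contraction, so $I+cA$ is onto.
Hence $A$ is maximal monotone and $\overline{\ran A}$ is convex. In particular
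$v$ is well defined, and
\begin{equation}\label{proj}
\ip{a-v}{v}\ge0,\qquad \|a-v\|^2\le\|a\|^2-\|v\|^2\qquad\forall a\in\ran A .
\end{equation}

The next two lemmas are known, and we include their short proofs. The first is
the variable-step form of \eqref{classical} for resolvents; compare
\cite{BR,Reich}.

\begin{lemma}\label{ppa}
Let $\inf c_n>0$, $z_{n+1}=(I+c_nA)^{-1}z_n$ and
$a_n=(z_n-z_{n+1})/c_n\in Az_{n+1}$. Then $a_n\to v$. If $v\in Az_0$, then
$a_n=v$ for all $n$.
\end{lemma}

\begin{proof}
If $a\in Az_n$, monotonicity gives $\ip{a-a_n}{a_n}\ge0$, so
$\|a_n\|\le\|a\|$. By induction this proves the last claim. Now take any
$a\in Az_0'$ and generate $z_n',a_n'$ from $z_0'$ with the same steps. Then
$\|a_n'\|\le\|a\|$ for all $n$. Firm nonexpansiveness of resolvents gives
$\sum c_n^2\|a_n-a_n'\|^2\le\|z_0-z_0'\|^2$. Hence $\limsup\|a_n\|\le\|a\|$ for
every $a\in\ran A$, and \eqref{proj} yields $a_n\to v$.
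\end{proof}

The second combines the transportation formula of \cite{BSS} with a standard
estimate for enlargements of Lipschitz operators; compare \cite{MS}.

\begin{lemma}\label{affine}
Let $\cT$ be monotone and $\beta$-Lipschitz on $\cH$. For $x,x'\in\cH$ and
$s\in[0,1]$,
\[
\|\cT(x+s(x'-x))-\cT x-s(\cT x'-\cT x)\|^2\le4\beta s\ip{\cT x'-\cT x}{x'-x}.
\]
\end{lemma}

\begin{proof}
Put $\bar x=(1-s)x+sx'$, $\bar a=(1-s)\cT x+s\cT x'$ and
$f=\cT\bar x-\bar a$. For every $z$,
\begin{align*}
0&\le(1-s)\ip{\cT z-\cT x}{z-x}+s\ip{\cT z-\cT x'}{z-x'}\\
&=\ip{\cT z-\bar a}{z-\bar x}+s(1-s)\ip{\cT x'-\cT x}{x'-x}.
\end{align*}
For $z=\bar x-f/(2\beta)$, the Lipschitz bound gives
$\ip{\cT z-\bar a}{z-\bar x}\le-\|f\|^2/(4\beta)$.
\end{proof}

\begin{lemma}[Kirszbraun--Valentine \cite{Val}]\label{ext}
A Lipschitz map from a subset of $\cH$ into $\cH$ extends to $\cH$ with the
same Lipschitz constant. Consequently, a $1/L$-cocoercive map $G$ on a subset
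of $\cH$ extends to a monotone $L$-Lipschitz map on $\cH$.
\end{lemma}

The second assertion follows by extending the nonexpansive map $I-2G/L$.

\section{Main Results}\label{main}

\begin{assup}\label{A1}\leavevmode
\begin{enumerate}
\item[(A$_1$)] $\Delta(\cT;g)=\emptyset$;
\item[(A$_2$)] $\cT$ is $\beta$-Lipschitz on $\cH$ and monotone on $\cC$;
\item[(A$_3$)] $g$ is proper, convex and lower semicontinuous.
\end{enumerate}
\end{assup}

Monotonicity on $\cC$ is the notion used in \cite[Definition 2.2]{N}. We say so
explicitly whenever $\cT$ is monotone on all of $\cH$. Weak continuity is not
assumed.

\begin{assup}\label{A2}
Let $\alpha,\delta\in[0,1)$, $\theta\in(0,1]$, $\gamma\in(0,2)$ and
$\mu\in(0,1)$. With $\rho=(1-\delta)\theta\gamma$, suppose that
\begin{equation}\label{par}
\Lambda:=\rho\,\frac{1-\alpha+2\alpha^2}{(1-\alpha)^2}<2 .
\end{equation}
\end{assup}

We shall also use the constants
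\[
h=\frac{\rho}{1-\alpha},\quad
\Lambda_0=\rho\,\frac{1+2\alpha}{1+\alpha},\quad
\kappa=\frac{\mu}{\sqrt{1-\mu^2}},\quad
K=\frac{2\kappa}{2-\Lambda},\quad K_0=\frac{2\kappa}{2-\Lambda_0}.
\]
Note that $\Lambda_0\le h\le\Lambda$, with equality when $\alpha=0$.

\begin{algo}[{\cite[Algorithm 3.3]{N}}]\label{alg}\leavevmode
\begin{itemize}
\item[] \textbf{STEP 1:} Choose $x_0$, $x_{-1}$ and $w_{-1}=w_{-2}$ in $\cH$,
and $\lambda_0>0$. Set $n=0$.
\item[] \textbf{STEP 2:} Compute
\[
\begin{cases}
w_n=x_n+\alpha(x_n-x_{n-1})+\delta(1+\alpha)(w_{n-1}-x_n)
-\alpha\delta(w_{n-2}-x_{n-1}),\\
y_n=\prox_{\lambda_ng}(w_n-\lambda_n\cT w_n),\\
u_n=w_n-y_n,\qquad e_n=\lambda_n(\cT w_n-\cT y_n),\qquad d_n=u_n-e_n,
\end{cases}
\]
and $\tau_n=\ip{u_n}{d_n}/\|d_n\|^2$, with $\tau_n=0$ if $d_n=0$.
\item[] \textbf{STEP 3:} Put
$\lambda_{n+1}=\lambda_n\min\{1,\mu\|u_n\|/\|e_n\|\}$, with
$\lambda_{n+1}=\lambda_n$ if $e_n=0$.
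\item[] \textbf{STEP 4:} Put $x_{n+1}=w_n-\theta\gamma\tau_nd_n$, increase $n$
by one and return to STEP 2.
\end{itemize}
\end{algo}

\begin{remark}
By Lemma \ref{normal} below, the correction terms act on $w_n$ only through
the relaxation factor $\rho$. Condition \eqref{par} is the usual restriction
on inertia and relaxation \cite{AEGM,AC}. It always holds if $\alpha=0$. It
also follows from \cite[Assumptions 3.2]{N} when $\theta\gamma\le1$, as in the
experiments of that paper. Indeed, those assumptions give
$\delta/(1-\delta)>\alpha/(1-\alpha)^2$, and then
\[
\frac2\rho\ge\frac{2}{1-\delta}>2+\frac{2\alpha}{(1-\alpha)^2}
>1+\frac{\alpha(1+\alpha)}{(1-\alpha)^2}=\frac{\Lambda}{\rho}.
\]
Remark \ref{large} explains why $\Lambda>2$ is excluded.
\end{remark}

The optimality condition for $y_n$ shows that $r_n:=d_n/\lambda_n\in Ay_n$. In
particular, $d_n\ne0$ under (A$_1$). We write
\[
\ell_n=\lambda_n\tau_n,\qquad p_n=\ell_nr_n=\tau_nd_n,\qquad
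t_n=h\sum_{j<n}\ell_j,\qquad
R_n^2=\frac{\sum_{j<n}\ell_j^2\|r_j-v\|^2}{\sum_{j<n}\ell_j^2}.
\]
For $\alpha=0$ one has $r_n=(w_n-w_{n+1})/(t_{n+1}-t_n)$ whenever
$\ell_n\neq0$, so $r_n$ is the successive difference per unit of $t_n$.

\begin{lemma}\label{normal}
There are sequences $\{q_n\}$ and $\{m_n\}$ such that
\begin{equation}\label{rec}
w_n=q_n-\alpha m_n,\qquad q_{n+1}=q_n-hp_n,\qquad m_{n+1}=\alpha(m_n-hp_n).
\end{equation}
Every pair $(q_0,m_0)$, with $m_0=0$ if $\alpha=0$, arises from suitable
starting points. Moreover, for all $q,m,p\in\cH$,
\begin{equation}\label{energy}
\|q-hp\|^2+\alpha^2\|m-hp\|^2\le\|q\|^2+\|m\|^2-2h\ip{p}{q-\alpha m}
+h\Lambda\|p\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
As in \cite{N}, put $s_n=(1-\delta)x_n+\delta w_{n-1}$. Then
$w_n=s_n+\alpha(s_n-s_{n-1})$ and $s_{n+1}=w_n-\rho p_n$, and $s_0,s_{-1}$ can
be prescribed freely. Setting $m_n=\frac{\alpha}{1-\alpha}(s_n-s_{n-1})$ and
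$q_n=s_n+m_n$ gives \eqref{rec}. On expanding the squares, the right side of
\eqref{energy} minus the left side equals
$(1-\alpha^2)\|m+\frac{\alpha h}{1-\alpha}p\|^2$.
\end{proof}

\begin{lemma}\label{angle}
Under Assumptions \ref{A1} and \ref{A2}, there are an index $N$ and numbers
$\kappa_n\to\kappa$ with the following properties. For $n\ge N$ we have
$\tau_n\ge1/2$ and $\|u_n-p_n\|\le\kappa_n\|p_n\|$, the numbers $\ell_n$ lie in
a fixed compact subset of $(0,\infty)$, and
\begin{equation}\label{ang}
\ip{p_n-a}{u_n-a}\ge\|p_n-a\|^2-\kappa_n\|a\|\,\|p_n-a\|\qquad\forall a\in\cH .
\end{equation}
\end{lemma}

\begin{proof}
The stepsizes decrease to a limit that is at least
$\min\{\lambda_0,\mu/\beta\}$. Also $\|e_n\|\le\mu_n\|u_n\|$, where
$\mu_n=\mu\lambda_n/\lambda_{n+1}\to\mu$. Choose $N$ such that
$\mu_n\le(1+\mu)/2$ for $n\ge N$. For these $n$,
\[
2\ip{u_n}{d_n}=\|u_n\|^2+\|d_n\|^2-\|e_n\|^2\ge\|d_n\|^2 ,
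\]
so $1/2\le\tau_n\le\|u_n\|/\|d_n\|\le1/(1-\mu_n)$. This gives the bounds on
$\ell_n$.

The vector $p_n$ is the orthogonal projection of $u_n$ onto $\R d_n$. Hence
$\|u_n-p_n\|\le\|u_n-d_n\|\le\mu_n\|u_n\|$. By Pythagoras' theorem,
$\|u_n-p_n\|\le\kappa_n\|p_n\|$ with $\kappa_n=\mu_n/\sqrt{1-\mu_n^2}$.

Since $u_n-p_n\perp p_n$, the left side of \eqref{ang} equals
$\|p_n-a\|^2-\ip{a}{u_n-p_n}$. Computing in two ways the area of the
parallelogram spanned by $a$ and $p_n$, we obtain
\[
|\ip{a}{u_n-p_n}|\le\kappa_n\|p_n\|\dist(a,\R p_n)
=\kappa_n\|a\|\dist(p_n,\R a)\le\kappa_n\|a\|\,\|p_n-a\|. \qedhere
\]
\end{proof}

In particular, $t_n$ and $\sum_{j<n}\ell_j^2$ are of exact order $n$. The next
lemma compares the algorithm with an exact proximal point sequence whose steps
are $t_{n+1}-t_n$. From now on $\sum$ denotes a sum over $N\le j<n$, and
\[
\hat p_n:=\ell_n(r_n-v).
\]
By \eqref{proj}, $\ip{\hat p_n}{v}\ge0$ for $n\ge N$.

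\begin{lemma}\label{compare}
Under Assumptions \ref{A1} and \ref{A2}, the following hold.
\begin{enumerate}
\item[(i)] $\sum(\|r_j\|^2+\|u_j\|^2)=O(n)$.
\item[(ii)] Each of $q_n$, $x_n$, $y_n$ equals $-t_nv+o(n)$, and equals
$-t_nv+O(\sqrt n)$ if $v$ is attained.
\item[(iii)] $\sum\hat p_j=o(n)$ and
$\sum\big(2\ip{\hat p_j}{u_j}-\Lambda\|\hat p_j\|^2\big)\le o(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $z_N\in\cH$, with $v\in Az_N$ if $v$ is attained. For $n\ge N$ define
$z_{n+1}=(I+h\ell_nA)^{-1}z_n=z_n-h\ell_na_n$. By Lemma \ref{ppa},
$a_n\to v$. Put
\[
\tilde p_n=\ell_n(r_n-a_n),\qquad\tilde q_n=q_n-z_n,\qquad
\tilde m_n=m_n+h\sum\alpha^{n-j}\ell_ja_j .
\]
By \eqref{rec}, we have $\tilde q_{n+1}=\tilde q_n-h\tilde p_n$ and
$\tilde m_{n+1}=\alpha(\tilde m_n-h\tilde p_n)$. Furthermore,
\[
\tilde q_n-\alpha\tilde m_n=(y_n-z_{n+1})+u_n-f_n,\qquad
f_n:=h\ell_na_n+h\sum\alpha^{n-j+1}\ell_ja_j .
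\]
Since $a_n\to v$ and $\alpha<1$, we have $f_n=c_nv+o(1)$ with bounded scalars
$c_n$. Monotonicity of $A$ gives $\ip{\tilde p_n}{y_n-z_{n+1}}\ge0$. So, with
$E_n=\|\tilde q_n\|^2+\|\tilde m_n\|^2$, inequality \eqref{energy} gives
\begin{equation}\label{descent}
E_{n+1}-E_n\le h\big(\Lambda\|\tilde p_n\|^2-2\ip{\tilde p_n}{u_n-f_n}\big).
\end{equation}
Apply \eqref{ang} with $a=\ell_na_n$. As $\ell_na_n$, $f_n$ and $\kappa_n$ are
bounded, there are constants $C,C'$ such that
\[
E_{n+1}-E_n\le-h(2-\Lambda)\|\tilde p_n\|^2+C\|\tilde p_n\|
\le-\tfrac12h(2-\Lambda)\|\tilde p_n\|^2+C' .
\]
Therefore $E_n+\sum\|\tilde p_j\|^2=O(n)$. Together with Lemma \ref{angle},
this proves (i).

It also shows that $q_n-z_n$, $m_n$, $p_n$ and $u_n$ are $O(\sqrt n)$. Hence so
are $y_n-z_n$ and $x_n-z_n$. Now $z_n=z_N-h\sum\ell_ja_j=-t_nv+o(n)$. If $v$ is
attained, then $a_j=v$ and $z_n+t_nv$ is constant. This proves (ii).

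By (ii), $h\sum\hat p_j=q_N-q_n-(t_n-t_N)v=o(n)$. The numbers
$\ip{\hat p_j}{v}$ are nonnegative, so we also have
$\sum c_j\ip{\hat p_j}{v}=o(n)$. Summing \eqref{descent} gives
\[
\sum\big(2\ip{\tilde p_j}{u_j-f_j}-\Lambda\|\tilde p_j\|^2\big)\le E_N/h .
\]
Both $\tilde p_j-\hat p_j$ and $f_j-c_jv$ tend to zero. By (i) and the
Cauchy--Schwarz inequality, replacing $\tilde p_j$ by $\hat p_j$ and $f_j$ by
$c_jv$ changes the last sum by $o(n)$. This proves (iii).
\end{proof}

\begin{theorem}\label{upper}
Let Assumptions \ref{A1} and \ref{A2} hold. For all initial data, Algorithm
\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] $x_n/t_n\to-v$ strongly. If $v$ is attained, then
$\|x_n/t_n+v\|=O(n^{-1/2})$.
\item[(ii)] $\displaystyle\liminf_{n\to\infty}\|r_n-v\|\le
\limsup_{n\to\infty}R_n\le K\|v\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma \ref{compare}(ii). For (ii), apply \eqref{ang} with
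$a=\ell_jv$ and use $\ip{\hat p_j}{v}\ge0$ to get
\[
\ip{\hat p_j}{u_j}\ge\|\hat p_j\|^2-\kappa_j\ell_j\|v\|\,\|\hat p_j\| .
\]
Since $\kappa_j\to\kappa$, Lemma \ref{compare}(i) and (iii) yield
\[
(2-\Lambda)\sum\|\hat p_j\|^2\le2\kappa\|v\|\sum\ell_j\|\hat p_j\|+o(n).
\]
Dividing by $\sum\ell_j^2$ and using the Cauchy--Schwarz inequality, we find
$(2-\Lambda)R_n^2\le2\kappa\|v\|R_n+o(1)$. This is the second inequality in
(ii). The first holds because $R_n^2$ is a weighted mean whose total weight
tends to infinity.
\end{proof}

For small stepsizes, monotonicity outside $\cC$ improves the order of the
bound. The reason is that $\cT$ must then be nearly affine along the direction
of escape.

\begin{theorem}\label{small}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\cT$ be monotone on $\cH$, and
suppose that $\nu:=\lambda_0\beta\le\min\{\mu,(2-\Lambda)/8\}$. Then
\[
\limsup_{n\to\infty}R_n\le\frac{11\,\nu^2}{2-\Lambda}\,\|v\| .
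\]
If, in addition, $\cT$ is affine or cocoercive, or $g$ is Lipschitz on $\cH$,
then $R_n\to0$.
\end{theorem}

\begin{proof}
We have $\|e_n\|\le\nu\|u_n\|$, so $\lambda_n\equiv\lambda:=\lambda_0$ and
$1/2\le\tau_n\le1/(1-\nu)$. Enlarge $N$ so that $t_n\ge\lambda$ for $n\ge N$,
and set
\[
b_n=-\cT(-t_nv)/t_n,\qquad \omega_n=\cT(y_n+\lambda v)-\cT y_n-\lambda b_n .
\]
The Lipschitz bound gives $\bar b:=\limsup\|b_n\|\le\beta\|v\|$ and
$\|b_{n+1}-b_n\|=O(1/n)$. Since $\sum\hat p_j=o(n)$, summation by parts yields
\begin{equation}\label{abel}
\sum\ip{\hat p_j}{b_j}=o(n).
\end{equation}
By Lemma \ref{compare}(ii), we also have $b_n=-\cT y_n/t_n+o(1)$.

Fix $z$ and $a\in Az$, and let $v_n=(z-y_n)/t_n$, so that $v_n\to v$. Apply
Lemma \ref{affine} with $x=y_n$, $x'=z$ and $s=\lambda/t_n$. The vector on its
left side is $\omega_n+o(1)$. By the monotonicity of $\partial g$ and
\eqref{proj}, its right side satisfies
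\[
4\nu\ip{\cT z-\cT y_n}{v_n}\le4\nu\ip{a-r_n}{v_n}
\le4\nu\big(\ip{a-v}{v}+\|a-r_n\|\,\|v_n-v\|\big).
\]
Lemma \ref{compare}(i) now gives
$\limsup\frac1n\sum\|\omega_j\|^2\le4\nu\ip{a-v}{v}$. As $a$ can be taken
arbitrarily close to $v$,
\begin{equation}\label{rigid}
\sum\|\omega_j\|^2=o(n).
\end{equation}

Next put $\hat e_n=\lambda(\cT w_n-\cT(y_n+\lambda v))$. Then
$\|\hat e_n\|\le\nu\|u_n-\lambda v\|$ and
\begin{equation}\label{split}
u_n-\lambda v=\hat p_n/\tau_n+\lambda^2b_n+\lambda\omega_n+\hat e_n .
\end{equation}
Consequently,
\[
\|\hat e_n\|\le\frac{\nu}{1-\nu}
\big(\|\hat p_n\|/\tau_n+\lambda^2\|b_n\|+\lambda\|\omega_n\|\big).
\]
Take the inner product of \eqref{split} with $\hat p_n$. Using
$\ip{\hat p_n}{v}\ge0$, $1/\tau_n\ge1-\nu$, $\lambda\le2\ell_n$ and
$\nu\le1/4$, we obtain
\[
\ip{\hat p_n}{u_n}\ge(1-2\nu)\|\hat p_n\|^2
-\tfrac83\nu\lambda\|b_n\|\,\ell_n\|\hat p_n\|
+\lambda^2\ip{\hat p_n}{b_n}-\tfrac43\lambda\|\omega_n\|\,\|\hat p_n\| .
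\]
By \eqref{abel}, \eqref{rigid} and Lemma \ref{compare}(i), the sums of the last
two terms are $o(n)$. As in the proof of Theorem \ref{upper}, Lemma
\ref{compare}(iii) then gives
\[
(2-\Lambda-4\nu)R_n^2\le\tfrac{16}{3}\nu\lambda\bar b\,R_n+o(1).
\]
Since $2-\Lambda-4\nu\ge(2-\Lambda)/2$ and $\lambda\bar b\le\nu\|v\|$, the
stated bound follows. Moreover, $R_n\to0$ whenever $\bar b=0$.

If $g$ is Lipschitz, then $r_n-\cT y_n\in\partial g(y_n)$ is bounded, so
$\cT y_n=O(\sqrt n)$. If $\cT$ is $1/L$-cocoercive, then
$\|\cT y_n-\cT z\|^2\le L\ip{r_n-a}{y_n-z}=O(n^{3/2})$. In both cases
$\bar b=0$.

Finally, let $\cT$ be affine with linear part $M$, and put
$J=(I-\lambda M)^{-1}$. Then $u_n=\lambda Jv+J\hat p_n/\tau_n$ and
$\|J-I\|\le\nu/(1-\nu)$. Hence
$\ip{\hat p_n}{u_n}\ge(1-2\nu)\|\hat p_n\|^2+\lambda\ip{\hat p_n}{Jv}$, and
Lemma \ref{compare}(iii) gives $R_n\to0$.
\end{proof}

The next theorem shows that the constant $K$ and the orders $n^{-1/2}$ and
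$\nu^2$ cannot be improved. It is proved in Section \ref{ex}.

\begin{theorem}\label{lower}
Fix parameters satisfying Assumptions \ref{A2}. Each of the following occurs,
for suitable starting points, on a problem satisfying Assumptions \ref{A1} in
which $g$ is the indicator function of a closed hyperplane, $v$ is attained,
$\|v\|=1$ and $\lambda_n\equiv1$.
\begin{enumerate}
\item[(a)] For any given $s\in(0,K)$: $\cH=\R^4$ and $\|r_n-v\|=s$ for all $n$.
\item[(b)] For any given $s\in(0,K_0)$: $\cH=\R^3$, $\cT$ is monotone on $\cH$,
and $\|r_n-v\|=s$ for all $n$.
\item[(c)] $\cH=\ell^2$, $\cT$ is monotone on $\cH$, and
$\dist(x_{n+1},\R v)\ge c\sqrt n$ for some $c>0$ and all $n$.
\item[(d)] For any sufficiently small $\nu>0$: $\cH=\R^4$, $\cT$ is monotone
and $\nu$-Lipschitz on $\cH$, $\|r_n-v\|\ge\nu^2/72$ for all $n$, and
$x_{n+1}-x_n$ has no limit.
\end{enumerate}
Statement (d) also holds for Tseng's method with stepsize $1$, for which
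$r_n=x_n-x_{n+1}$.
\end{theorem}

\section{Examples}\label{ex}

In the first four examples, $y_n$ lies on the constraint hyperplane and $w_n$
stays on a parallel hyperplane. The two evaluations of $\cT$ in each iteration
can therefore be prescribed separately.

Let $Z$ be a real Hilbert space. We say that $\{W_n\}\subset Z$ is \emph{driven
by} $\{P_n\}\subset Z$ if \eqref{rec} holds with $w_n=W_n$ and $p_n=P_n$ for
some $q_n,m_n\in Z$, where $m_0=0$ if $\alpha=0$. For $Z=\mathbb C$ and
$P_n=\zeta^nP_0$ with $\zeta\notin\{1,\alpha\}$, take $q_n=hP_n/(1-\zeta)$ and
$m_n=-\alpha hP_n/(\zeta-\alpha)$. This shows that $\Gamma(\zeta)P_n$ is driven
by $P_n$, where
\[
\Gamma(\zeta)=h\Big(\frac1{1-\zeta}+\frac{\alpha^2}{\zeta-\alpha}\Big).
\]
Direct calculation gives
\begin{equation}\label{gamma}
\Gamma(-1)=\frac{\Lambda_0}{2},\qquad
\re\Gamma(\zeta)=\frac h2\,\frac{1-|\zeta|^2}{|1-\zeta|^2}+\frac\Lambda2+o(1)
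\quad\text{as }\zeta\to1 .
\end{equation}

\begin{lemma}\label{build}
Let $\varepsilon,\tau,U>0$, and put $\Theta=\varepsilon^2+U(U-1)$ and
$b=(1-U)/\varepsilon$. Let $D_n,V_n,W_n\in Z$, with $W_n$ driven by $\tau D_n$,
and let $F=(F_1,F_2):Z\times\R\to Z\times\R$ be Lipschitz. Suppose that, for
all $n\ge0$,
\begin{gather}
F(0,0)=0,\qquad F(W_n-V_n,0)=(D_n,0),\qquad
F(W_n,\varepsilon)=(V_n,\Theta/\varepsilon),\label{data}\\
\tau(1+\|D_n\|^2)=U+\ip{V_n}{D_n},\label{tau}\\
\|(U-1,V_n-D_n,\varepsilon)\|\le\mu\|(U,V_n,\varepsilon)\| .\label{accept}
\end{gather}
On $\cH=\R\times Z\times\R$, let $g$ be the indicator function of
$\cC=\R\times Z\times\{0\}$, and let
\[
\cT(\xi,z,\eta)=\big(1-b\eta,\ F_1(z,\eta),\ b\xi+F_2(z,\eta)\big).
\]
Then $\Delta(\cT;g)=\emptyset$, and $v=(1,0,0)$ is attained. For $\lambda_0=1$
and suitable starting points, Algorithm \ref{alg} gives
\[
\lambda_n=1,\qquad\tau_n=\tau,\qquad
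w_n\in\R\times\{W_n\}\times\{\varepsilon\},\qquad r_n=(1,D_n,0).
\]
The operator $\cT$ is monotone on $\cC$ if $F_1(\cdot,0)$ is monotone, and on
$\cH$ if $F$ is monotone. If $\cT$ is $\mu$-Lipschitz, then \eqref{accept}
follows from \eqref{data}.
\end{lemma}

\begin{proof}
We have $A(\xi,z,0)=\{1\}\times\{F_1(z,0)\}\times\R$, which proves the claims
about $\Delta(\cT;g)$ and $v$. The monotonicity claims hold because
$(\xi,\eta)\mapsto(-b\eta,b\xi)$ is skew.

Let $w=(\xi,W_n,\varepsilon)$ with any $\xi$, and let $y$ be the projection of
$w-\cT w$ onto $\cC$. Since $\Theta/\varepsilon=\varepsilon-bU$, the values
\eqref{data} give
\[
\cT w=(U,V_n,b(\xi-U)+\varepsilon),\quad y=(\xi-U,W_n-V_n,0),\quad
\cT y=(1,D_n,b(\xi-U)).
\]
Thus $u=w-y=(U,V_n,\varepsilon)$ and
$e=\cT w-\cT y=(U-1,V_n-D_n,\varepsilon)$, which proves the last claim. Also
$d=u-e=(1,D_n,0)$. By \eqref{tau}, $\ip{u}{d}/\|d\|^2=\tau$, and by
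\eqref{accept} the stepsize $1$ is kept.

Choose $q_0,m_0$ with last coordinates $\varepsilon$ and $0$, and with the
$Z$-components that generate $\{W_n\}$. Lemma \ref{normal} and induction on $n$
complete the proof.
\end{proof}

Three of the examples use the following choice:
\begin{equation}\label{choice}
\|D_n\|=s,\quad V_n=cD_n,\quad 0\le c<1,\quad (1-c)s<\kappa,\quad
U=1+(1-c)s^2,\quad\tau=1 .
\end{equation}
Then \eqref{tau} holds and $\Theta>(1-c)s^2$. In the notation of the last
proof, $e\perp d$ and $\|e\|^2=(1-c)^2s^2\|d\|^2+\varepsilon^2$. We fix
$\varepsilon$ so small that $\|e\|\le\kappa\|d\|$. Since
$\|u\|^2=\|d\|^2+\|e\|^2$, this is equivalent to \eqref{accept}.

\begin{example}[Proof of Theorem \ref{lower}(a)]
As $s<K$, there is $c\in(0,\Lambda/2)$ with $(1-c)s<\kappa$. By \eqref{gamma},
there is $\zeta\ne1$ with $|\zeta|=1$ such that $\Gamma:=\Gamma(\zeta)$
satisfies $\re\Gamma>c$. Take $Z=\mathbb C$, $D_n=s\zeta^n$, $W_n=\Gamma D_n$
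and \eqref{choice}. Define
\[
F(z,0)=\Big(\frac{z}{\Gamma-c},0\Big)\quad(z\in\mathbb C),\qquad
F(z,\varepsilon)=\Big(\frac{cz}{\Gamma},\frac\Theta\varepsilon\Big)\quad
(|z|=|\Gamma|s).
\]
After subtraction of the linear map $(z,\eta)\mapsto(z/(\Gamma-c),0)$, this map
is bounded, and it is Lipschitz on each of two sets at distance $\varepsilon$
from each other. Hence $F$ is Lipschitz, and Lemma \ref{ext} extends it to
$Z\times\R$. It satisfies \eqref{data}, and $F_1(\cdot,0)$ is monotone because
$\re(\Gamma-c)>0$. Lemma \ref{build} gives $\|r_n-v\|=s$.
\end{example}

\begin{example}[Proof of Theorem \ref{lower}(b)]
Put $\Gamma=\Lambda_0/2$, and choose $c\in(0,\Gamma)$ with $(1-c)s<\kappa$.
Take $Z=\R$, $D_n=(-1)^ns$, $W_n=\Gamma D_n$ and \eqref{choice}. Then
\eqref{data} prescribes five values:
\[
F(0,0)=0,\qquad F(\pm(\Gamma-c)s,0)=(\pm s,0),\qquad
F(\pm\Gamma s,\varepsilon)=(\pm cs,\Theta/\varepsilon).
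\]
We claim that $\ip{Fx-Fx'}{x-x'}>0$ for any two distinct points among these
five. For $x=(\pm\Gamma s,\varepsilon)$ and $x'=(\pm(\Gamma-c)s,0)$ with equal
signs, the product is $\Theta-c(1-c)s^2>0$. For every other pair, the first
coordinate contributes a positive amount and the second a nonnegative one.

As the set is finite, $F$ is cocoercive on it. Lemma \ref{ext} gives a monotone
Lipschitz extension, and Lemma \ref{build} gives $\|r_n-v\|=s$.
\end{example}

\begin{example}[Proof of Theorem \ref{lower}(c)]
Let $Z=\R\times\ell^2$, and let $\{\mathbf e_j\}_{j\ge0}$ be the standard basis
of $\ell^2$. Put $\sigma=\kappa/2$ and
\[
D_n=\sigma\big((-1)^n,\mathbf e_n\big),\qquad
W_n=\sigma\Big(\frac{\Lambda_0}{2}(-1)^n,\
-h\sum_{j=0}^{n-1}(1-\alpha^{n-j+1})\mathbf e_j\Big).
\]
Then $W_n$ is driven by $D_n$, with $q_0=m_0=0$ in the $\ell^2$-component. Use
\eqref{choice} with $c=0$ and $s=\sqrt2\sigma$. From the formulas,
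\[
\ip{D_j}{W_j}=\tfrac12\Lambda_0\sigma^2,\qquad
\ip{D_j}{W_j-W_n}\ge
\begin{cases}\rho\sigma^2,&j<n,\\0,&j\ge n.\end{cases}
\]
Consider $\ip{Fx-Fx'}{x-x'}$ for distinct points in \eqref{data}. If both have
last coordinate $0$, it is at least $\sigma^2\min\{\rho,\Lambda_0/2\}$. If
their last coordinates differ, it is at least $\Theta$. If both have last
coordinate $\varepsilon$, then $Fx=Fx'$. Since the prescribed values are
bounded, $F$ is cocoercive on this set, and Lemmas \ref{ext} and \ref{build}
apply.

The $Z$-component of $x_{n+1}$ is $W_n-\theta\gamma D_n$. It has $n$
coordinates of modulus at least $\rho\sigma$, so
$\dist(x_{n+1},\R v)\ge\rho\sigma\sqrt n$. In particular, no other
normalization of order $n$ improves the rate in Theorem \ref{upper}(i).
\end{example}

\begin{example}[Proof of Theorem \ref{lower}(d)]
Put $\varepsilon=\nu/6$. All limits below are taken as $\varepsilon\to0$. Since
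$|\Gamma(\zeta)|\to\infty$ as $\zeta\to1$, we can choose $\zeta\to1$ on the
unit circle such that $\chi:=1/\Gamma(\zeta)$ has modulus $\varepsilon$. By
\eqref{gamma}, $0<\re\chi<\varepsilon^2$ for small $\varepsilon$. Let $U$, and
then $\tau$, be the larger roots of
\[
U(1-U)=\varepsilon^2-2\varepsilon^3,\qquad
\tau(U-\tau)=\tfrac14\varepsilon^3(\varepsilon-\re\chi).
\]
Then $\tau\le U<1$, $\tau\to1$, $\Theta=2\varepsilon^3$ and
$b/\varepsilon\to1$. Take $Z=\mathbb C$ and
\[
W_n=\tfrac12\varepsilon\zeta^n,\qquad V_n=\varepsilon W_n,\qquad
D_n=\frac{\chi W_n}{\tau},\qquad B=\frac{\chi}{\tau(1-\varepsilon)} .
\]
Then $W_n$ is driven by $\tau D_n$, and \eqref{tau} is the equation that
defines $\tau$. Write $F(z,\eta)=(Bz,0)+G(z,\eta)$. The conditions \eqref{data}
become
\[
G(0,0)=G((1-\varepsilon)W_n,0)=0,\qquad
G(W_n,\varepsilon)=\big((\varepsilon-B)W_n,\,2\varepsilon^2\big).
\]

We check that $G$ is $1/(4\varepsilon)$-cocoercive on these points. Since
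$\re(\varepsilon-B)\sim\varepsilon$ and $|\varepsilon-B|^2\sim2\varepsilon^2$,
for small $\varepsilon$ we have
\[
|\varepsilon-B|^2\le4\varepsilon\re(\varepsilon-B),\qquad
|\varepsilon-B|\le2\varepsilon .
\]
The first inequality handles two points with last coordinate $\varepsilon$.
For two points with last coordinate $0$ there is nothing to check. For
$x=(W_n,\varepsilon)$ and a prescribed point $x'=(z',0)$ we have
$|z'|\le\varepsilon/2$, and so
\[
\ip{Gx-Gx'}{x-x'}\ge2\varepsilon^3-2\varepsilon\cdot\frac{\varepsilon^2}{4}
=\frac32\varepsilon^3,\qquad
\|Gx-Gx'\|^2\le5\varepsilon^4\le4\varepsilon\cdot\frac32\varepsilon^3 .
\]

By Lemma \ref{ext}, $G$ has a monotone $4\varepsilon$-Lipschitz extension. As
$\re B>0$, the map $F$ is monotone. For small $\nu$, the Lipschitz constant of
$\cT$ is at most $\max\{|b|,|B|\}+4\varepsilon\le6\varepsilon=\nu\le\mu$. Lemma
\ref{build} therefore applies, and
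\[
\|r_n-v\|=|D_n|=\frac{\varepsilon^2}{2\tau}\ge\frac{\nu^2}{72}.
\]
The $Z$-component of $x_{n+1}$ is $(1-\theta\gamma\chi)W_n$, a fixed nonzero
multiple of $\zeta^n$. Hence $x_{n+1}-x_n$ has no limit.

Tseng's method is \eqref{rec} with $\alpha=0$, $h=1$, $w_n=x_n$ and $p_n=d_n$.
For it, repeat the construction with these values and $\tau=1$. Condition
\eqref{tau} is then not needed, because it served only to evaluate $\tau_n$.
\end{example}

The starting points above are special. The last example shows that $r_n\to v$
can also fail for an open set of initial data, even on a system of three linear
equations.

\begin{example}\label{linear}
Let $\alpha=0$, $\cH=\R\times\mathbb C$, $g=0$ and $\cT(\xi,z)=(1,iz)$, so that
$v=(1,0)$. For small $\varepsilon\in(0,\mu^2)$, define $\lambda=\lambda_0$ by
$\rho(1+\lambda^2)=2(1+\varepsilon)$. At $w=(\xi,z)$ put $X=|z|^2$. Then
$u=\lambda(1,iz)$ is orthogonal to $e=(0,-\lambda^2z)$, and
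\[
k:=\frac{\|e\|^2}{\|u\|^2}=\frac{\lambda^2X}{1+X},\qquad\tau=\frac1{1+k}.
\]
One iteration multiplies $z$ by $1-\rho\tau(\lambda^2+i\lambda)$. It therefore
replaces $X$ by
\[
\Phi(X)=X\Big(1+\frac{2\rho\lambda^2(\varepsilon-k)}{(1+k)^2}\Big).
\]
The positive fixed point is
$X^*=\varepsilon/(\lambda^2-\varepsilon)=O(\varepsilon)$. On $(0,X^*)$ we have
$k<\varepsilon<\mu^2$, $\Phi(X)>X$ and $\Phi'(X)=1+O(\varepsilon)>0$. So for
$0<X_0<X^*$ the stepsize is never reduced, $X_n$ increases to $X^*$, and
\[
\|r_n-v\|^2=(1+\lambda^2)X_n\to\frac{2\varepsilon}{2-\rho}>0 .
\]
Thus the self-adaptive rule does not enforce the conclusion of Theorem
\ref{small} for affine operators. Moreover,
$x_n/n\to-\rho\lambda v/(1+\varepsilon)$ for these starting points, whereas
$x_n/n\to-\rho\lambda v$ if $X_0=0$. Hence $t_n$ cannot be replaced in Theorem
\ref{upper}(i) by a multiple of $n$ that is independent of the starting point.
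\end{example}

\begin{remark}\label{large}
If $\Lambda>2$, the algorithm can diverge even on a solvable problem. Take
$\cH=\mathbb C$, $g=0$, $\lambda_0=1$ and $\cT z=i\omega z$ with
$0<\omega\le\mu$. Then $\lambda_n\equiv1$ and $w_n=(1+1/(i\omega))p_n$. Since
$1/\Gamma$ has a simple zero at $1$, the equation
$\Gamma(\zeta)=1+1/(i\omega)$ has a root $\zeta\to1$ as $\omega\to0$. By
\eqref{gamma}, $|\zeta|>1$ for small $\omega$, and $p_n=\zeta^n$ gives an
unbounded orbit. The values
$(\alpha,\delta,\theta,\gamma)=(0.5,0.7,0.95,1.9)$ satisfy
\cite[Assumptions 3.2]{N} with $\sigma=1.1$, yet they give $\Lambda=2.166$. So
the convergence theorem of \cite{N} also needs a restriction such as
\eqref{par}.
\end{remark}

\section{Conclusion}

Under Assumptions \ref{A1} and \ref{A2}, the normalized iterates of Algorithm
\ref{alg} recover the minimal displacement vector. Its residuals do so only up
to the relative root-mean-square error $K$. Increasing the correction parameter
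$\delta$ lowers $K$, but never below $\mu/\sqrt{1-\mu^2}$. For operators that
are monotone on the whole space, small stepsizes lower the worst error to order
$(\lambda_0\beta)^2$ without removing it. A general test for unsolvability
should therefore estimate $v$ from $x_n/t_n$.

Two questions remain open. For operators that are monotone on the whole space
and $\alpha>0$, we have located the optimal constant only in $[K_0,K]$; for the
parameters used in the experiments of \cite{N}, $K/K_0=12/11$. Also, our upper
bounds control the residuals in mean square, and we do not know whether
$\{r_n\}$ is always bounded.

\end{document}
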